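# How much can enforcing fairness hurt when the Bayes rule is fair?

Claude

*Autonomous unpublished manuscript*

## Abstract

Enforcing fairness on data distorted by subpopulation shift sometimes recovers the Bayes rule of the target domain. It can also increase the target risk, even when that rule is fair. We determine what can happen between these extremes by following the excess target risk, with and without the constraint, as the shift grows. When the target Bayes rule is fair, the two curves obey an exact identity: as representative data dilute a biased training set, the total target risk saved by the constraint equals its initial price on the training data. Our main result is a converse. For equalized odds under under-representation bias, the inequality implied by this identity and a bound on the size of each curve are the *only* restrictions on the two curves. This gives exact worst cases. For example, if the unconstrained excess risk is quadratic in the bias, then fairness can multiply it by at most 4 for small biases, and 4 is sharp. The lower bounds apply to every procedure that has the recovery guarantee of fair risk minimization.

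## 1 Introduction

Training sets often contain too few positive examples from a disadvantaged group, and a common response is to equalize error rates across groups. Maity, Mukherjee, Yurochkin and Sun [1] propose judging this practice by its accuracy in the target domain. Assuming that the target Bayes rule is fair, they characterize when fair risk minimization (FRM) recovers it (their Theorem 4.3). In particular, recovery holds for every shift orthogonal to the constraint (their Corollary 4.4). They also draw a triangular risk set on which FRM does worse than unconstrained risk minimization (their Section 4.3).

When exact recovery fails, these results do not say whether the constraint helps, how large the harm can be, or whether a better procedure could avoid it. In this paper, we answer these questions. Our main contributions are:

1. We show that a fair Bayes rule always gives FRM a *cumulative* advantage, equal to the price of fairness on the training data (Theorem 3.1).
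2. We characterize all pairs of excess risk curves that can occur in binary classification with equalized odds and under-representation bias (Theorem 4.1). This yields the exact worst-case harm (Corollary 4.2).
3. We show that every procedure that recovers from orthogonal shifts suffers the same harm on our examples (Theorem 4.4).
4. We extend the construction, up to scale, to any direction of shift that changes the label marginal (Theorem 4.5). We also treat several fairness notions at once (Theorem 4.6).

The first result is a short application of the envelope theorem. The others show that it cannot be strengthened under the assumptions of [1]. As in [1], we work with population risks. Proofs are in Appendix A.

## 2 Problem setup

Let $X$ be the features, $Y$ the label, $A$ the sensitive attribute and $V$ the discriminative attribute, with $A$ and $V$ finite-valued. The **risk profile** of a model $h$ is the array
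$$R_{av}(h)=\mathbb E[\ell(h(X),Y)\mid A=a,V=v].$$
We assume that the set $\mathcal R$ of attainable profiles is compact. The target distribution $P^*$ has an $(A,V)$-marginal $p$ with positive entries, so the target risk is $\langle p,R\rangle$.

A fairness notion is a closed set $\mathcal F$ of profiles, which may express exact or approximate parity. We make the assumption of [1] throughout.

**Assumption 2.1 (fair Bayes rule).** The set $\mathcal B=\arg\min_{R\in\mathcal R}\langle p,R\rangle$ is contained in $\mathcal F$.

A **bias path** is a family of weights $w_t=p-tb$ for $0\le t\le1$, with $w_1$ nonnegative and nonzero. The training distribution $\widetilde P_t$ has the same conditional laws given $(A,V)$ as $P^*$, and its marginal is proportional to $w_t$. We use two kinds of path.

* **Contamination.** Here $b=p-q$ for a probability vector $q$. A fraction $t$ of the data comes from a source with marginal $q$.
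* **Under-representation** ([2]; Example 4.2 of [1]). Here $V=Y\in\{0,1\}$, and each positive example from group $0$ is discarded with probability $t$. Thus $b=\alpha\mathbf 1_{01}$, where $\alpha=P^*(A=0,Y=1)$ and $\mathbf 1_{ay}$ is the unit vector of cell $(a,y)$.

Unconstrained risk minimization (ERM) minimizes $\langle w_t,R\rangle$ over $\mathcal R$, and FRM minimizes it over $\mathcal R\cap\mathcal F$. Let $E(t)$ and $E_{\mathcal F}(t)$ be their target risks minus the Bayes risk. We break ties in favor of the target, which matters for at most countably many $t$. The **price of fairness** in training is
$$\Delta(t)=\min_{R\in\mathcal R\cap\mathcal F}\langle w_t,R\rangle-\min_{R\in\mathcal R}\langle w_t,R\rangle\ge0.$$

**Definition 2.2.** A *curve* is a nondecreasing, left-continuous function $e:(0,1]\to[0,\infty)$ for which
$$I_e(t)=\int_0^t\frac{e(s)}{s^2}\,ds$$
is finite. Its *size* is $\|e\|=e(1)+I_e(1)$. We write $e'\preceq e$ if $I_{e'}(t)\le I_e(t)$ for all $t\in(0,1]$.

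A **classification problem** has $V=Y\in\{0,1\}$, the 0-1 loss, and all measurable randomized classifiers $h:\mathcal X\to[0,1]$ as models. Given $p$, it is specified by the laws of $X$ given $(A,Y)$. Its risk set is compact and convex, and $\mathcal B$ consists of the profiles of the true Bayes classifiers. Unless stated otherwise, $\mathcal F$ is then equalized odds [3]: $R_{ay}$ does not depend on $a$.

## 3 Cumulative benefits of enforcing fairness

We begin with a guarantee that holds for every loss, hypothesis class and bias path.

**Theorem 3.1.** *Under Assumption 2.1, $E$ and $E_{\mathcal F}$ are curves, and*
$$\int_0^t\frac{E(s)-E_{\mathcal F}(s)}{s^2}\,ds=\frac{\Delta(t)}{t}\qquad\text{for all }t\in(0,1].\tag{3.1}$$
*In particular, $E_{\mathcal F}\preceq E$.*

The weight $s^{-2}$ has a direct meaning. Start with one unit of data from a biased source, add representative data at unit rate, and retrain continuously. At time $\tau$ the contamination is $1/(1+\tau)$, so (3.1) with $t=1$ reads
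$$\int_0^\infty\Big[E\big(\tfrac1{1+\tau}\big)-E_{\mathcal F}\big(\tfrac1{1+\tau}\big)\Big]d\tau=\Delta(1).$$
The accuracy given up to fairness on the biased data is repaid exactly in the target domain.

Some form of Assumption 2.1 is needed. If no Bayes rule is fair, then $E_{\mathcal F}$ is bounded away from zero and the integral is $-\infty$.

## 4 Drawbacks of enforcing equalized odds

### 4.1 Which excess risk curves can occur

Risk sets of classification problems are special. For instance, they are centrally symmetric, so the triangle of [1] is not one of them. Moreover, equalized odds for two groups imposes only two linear equations. One might therefore expect stronger guarantees than Theorem 3.1 in this setting. Apart from a bound on size, there are none.

In Sections 4.1–4.3 we fix two groups, the under-representation path, and any target marginal with
$$\alpha=P^*(A=0,Y=1)\le P^*(A=1,Y=1),\qquad P^*(Y=1)\le\tfrac12.\tag{4.1}$$
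The uniform marginal used in the equalized odds simulations of [1] qualifies, with $\alpha=1/4$.

**Theorem 4.1.** *For two curves $e$ and $e_{\mathcal F}$, the following are equivalent.*

1. *Some classification problem satisfying Assumption 2.1 has $E=e$ and $E_{\mathcal F}=e_{\mathcal F}$.*
2. *$e_{\mathcal F}\preceq e$, $\|e\|\le\alpha$ and $\|e_{\mathcal F}\|\le\alpha$.*

The construction reads each curve as the tail of a measure, so that $\preceq$ becomes the convex order. Strassen's theorem then supplies two scores with $\mathbb E[Z_0\mid Z_1]=Z_1$, which we use as the features. We choose the class-conditional laws so that ERM thresholds $Z_0$. The martingale property makes every threshold on $Z_1$ fair, and these thresholds turn out to solve FRM for all $t$ simultaneously. The two groups share one law for negative examples, so the theorem also holds for equal opportunity.

### 4.2 How large the harm can be

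Theorem 4.1 reduces worst-case questions to calculations with functions of one variable.

**Corollary 4.2.** *Let $e$ be a curve with $\|e\|\le\alpha$, and let $t\in(0,1)$ satisfy $e(t)>0$. Over classification problems that satisfy Assumption 2.1 and have $E=e$,*
$$\sup E_{\mathcal F}(t)=\min\Big\{\alpha t,\ \inf_{t<s\le1}\frac{I_e(s)}{1/t-1/s}\Big\}.\tag{4.2}$$
*In particular, if $e(s)=Cs^\gamma$ with $\gamma>1$ and $0<C\le\alpha(1-1/\gamma)$, then for $t\le1-1/\gamma$,*
$$\sup\frac{E_{\mathcal F}(t)}{E(t)}=\Big(\frac{\gamma}{\gamma-1}\Big)^{\gamma}.$$

This is the constant of Hardy's inequality, and it equals 4 for a quadratic curve.

Without a growth condition the ratio is unbounded. For $0<t_0<t_1<1$, the curves
$$e(t)=\alpha t_0\,\mathbb 1\{t>t_0\},\qquad e_{\mathcal F}(t)=\alpha t_1\,\mathbb 1\{t>t_1\}\tag{4.3}$$
have size $\alpha$ and satisfy $e_{\mathcal F}\preceq e$. Letting $t_0\downarrow0$ and $t_1\uparrow t$ gives
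$$\sup\,[E_{\mathcal F}(t)-E(t)]=\alpha t.$$
This is the entire discarded mass, which is also the largest excess risk that either method can have. So fairness can turn a nearly harmless bias into a nearly maximally harmful one.

The same curves show that no *probability* distribution on $t\in(0,1]$ makes FRM always at least as good on average. It is essential that the weight in (3.1) has infinite mass near zero.

### 4.3 No recovering procedure avoids the harm

It is natural to look for a method that keeps the recovery guarantee of FRM but falls back on ERM when the constraint would hurt.

**Definition 4.3.** A *procedure* maps the training distribution to a classifier. It is *recovering* if it returns a Bayes classifier of $P'$ whenever both of the following hold:

* $P'$ has the same label marginal and the same laws of $X$ given $(A,Y)$ as the training distribution;
* all Bayes classifiers of $P'$ satisfy equalized odds.

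Corollary 4.4 of [1] says that FRM is recovering.

**Theorem 4.4.** *Let $e$ and $e_{\mathcal F}$ satisfy condition 2 of Theorem 4.1. The problem in condition 1 can be chosen so that every recovering procedure has excess target risk exactly $e_{\mathcal F}(t)$, at every continuity point $t<1$ of $e_{\mathcal F}$.*

The worst cases of Section 4.2 are therefore forced by the recovery guarantee itself. The proof also covers sample-based algorithms that recover asymptotically.

### 4.4 Other shifts and other fairness notions

Now consider contamination by any source in which both labels occur. The next result shows that the orthogonal shifts of [1] are the only directions with a stronger guarantee, apart from restrictions on scale.

**Theorem 4.5.** *Fix at least two groups, any target marginal $p$, and a contamination path whose source gives $Y=1$ probability $\pi'\in(0,1)$.*

1. *If $\pi'=P^*(Y=1)$, then $E_{\mathcal F}\equiv0$ in every classification problem satisfying Assumption 2.1.*
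2. *Otherwise there is $M=M(p,q)>0$ such that any curves $e_{\mathcal F}\preceq e$ of size at most $M$ occur as $E_{\mathcal F}$ and $E$ in such a problem.*

Part 1 is due to [1] and is included for contrast.

The authors of [1] also suggest choosing among fairness notions by their target risk. To see what such comparisons can look like, arrange the groups in a finite tree rooted at group $0$. Let $\mathcal F_j$ be equalized odds among the groups on the path from $0$ to $j$. Then $\mathcal F_0$ is no constraint, and the notions become stricter away from the root.

**Theorem 4.6.** *Take the under-representation path. Suppose that $P^*(Y=1)\le1/2$ and that $\alpha\le P^*(A=j,Y=1)$ for all $j$. For curves $(e_j)$, the following are equivalent.*

1. *Some classification problem satisfies Assumption 2.1 for every $\mathcal F_j$ and has $E_{\mathcal F_j}=e_j$ for all $j$.*
2. *$\|e_j\|\le\alpha$ for all $j$, and $e_j\preceq e_i$ whenever $i$ is the parent of $j$.*

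So a stricter notion that the Bayes rule satisfies is always at least as good cumulatively. Notions on different branches can have unrelated curves, and their ranking can change arbitrarily often.

### 4.5 Related work

The closest work is [1], whose framework and assumptions we use. Blum and Stangl [2] proved that equal opportunity recovers the Bayes classifier under under-representation and labeling bias in a random-noise model. Sharma and Deshpande [4] showed that their conditions are also necessary, and extended recovery to Massart noise and robust hypotheses. These results concern exact recovery, whereas ours describe the excess risk whether or not recovery occurs. Unlike [2, 4], we do not treat label corruption.

Asiaee and Aryan [5] give a quadratic upper bound on the excess risk caused by incorrect group weights for smooth, strongly convex objectives. They use it to explain apparent gains from fairness. Elzayn and Goldin [6] prove a different identity, which relates calibration, balance and accuracy under a single distribution. We know of no earlier characterization of the attainable curves or of the worst-case harm.

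Our tools are classical. Theorem 3.1 applies the integral form of the envelope theorem [7], and its dynamic reading is a continuous relative of the be-the-leader argument [8]. The coupling is due to Strassen [9]. Encoding a distribution by its integrated tail is standard in information design [10]. The infimum in (4.2) is the classical Hardy–Littlewood bound on a tail under convex majorization (see [11]). The new step is to realize all the permitted curves in classification problems with a fair Bayes rule.

## 5 A numerical example

For the curves (4.3), the construction needs only three feature values. Take the uniform target marginal, $t_0=0.05$ and $t_1=0.5$.

| Law of $X$ given | $x=1$ | $x=2$ | $x=3$ |
|---|---|---|---|
| $A=0,\ Y=1$ | 1 | 0 | 0 |
| $A=1,\ Y=1$ | 0.1 | 0.9 | 0 |
| $Y=0$, either group | 0.525 | 0.225 | 0.25 |

Equalized odds holds exactly when $h(1)=h(2)$. The Bayes classifier accepts $\{1,2\}$, so it is fair, and its error is $0.375$.

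For $t>0.05$, ERM rejects $x=1$ and has target error $0.3875$. FRM remains Bayes optimal up to $t=0.5$. It then rejects both points and has error $0.5$. At $t=1$, the left side of (3.1) is $19\cdot0.0125-0.125=0.1125$, which equals $\Delta(1)$.

## 6 Summary and discussion

When the target Bayes rule is fair, enforcing fairness repays its training cost cumulatively. In the setting of Theorem 4.1, this and a size bound describe everything that can happen, and no recovering procedure escapes the bad cases.

Stronger conclusions need further assumptions. For example, the features in our constructions do not determine the group. If they do, and the two groups have equal base rates, then the inequality improves to $I_{E_{\mathcal F}}(t)\le I_E(\rho t)$, where $\rho=P^*(A=0)$ (Remark A.3). We have not determined the best constant $M$ in Theorem 4.5.

## A Supplementary proofs

### A.1 The identity

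Choose $R^*\in\mathcal B$ maximizing $\langle b,\cdot\rangle$ over $\mathcal B$, and put
$$L(R)=\langle p,R-R^*\rangle,\qquad B(R)=\langle b,R-R^*\rangle.$$
For a compact set $\mathcal S$ with $\mathcal B\subseteq\mathcal S\subseteq\mathcal R$, define
$$g_{\mathcal S}(u)=\max_{R\in\mathcal S}\,[B(R)-uL(R)].$$
Since $B(R)-L(R)/t=-\langle w_t,R-R^*\rangle/t$, the maximizers at $u=1/t$ are the minimizers of the training risk over $\mathcal S$. Let $e(t)$ be the least value of $L$ among them.

**Lemma A.1.** *The function $e$ is a curve, and $g_{\mathcal S}(1/t)=I_e(t)$ for $t\in(0,1]$. In a classification problem with the under-representation path, $\|e\|\le\alpha$.*

*Proof.* The function $g=g_{\mathcal S}$ is finite and convex on $\mathbb R$. If $R$ is a maximizer at $u$, then $-L(R)$ is a subgradient at $u$. Hence $L(R)\ge-g'_+(u)$, with equality wherever $g$ is differentiable.

Take points of differentiability $u_n\downarrow u$. A limit point of their maximizers is a maximizer at $u$ with $L=-g'_+(u)$. Therefore $e(1/u)=-g'_+(u)$. So $e$ is nondecreasing and left-continuous, and ties matter only at the countably many kinks of $g$.

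Next, $g\ge0$ because $R^*\in\mathcal S$. Maximizers $R_u$ thus satisfy $uL(R_u)\le B(R_u)\le\max_{\mathcal S}B$. As $u\to\infty$, all their limit points lie in $\mathcal B$, where $B\le0$. Since $0\le g(u)\le B(R_u)$, we get $g(u)\to0$. It follows that
$$g(1/t)=\int_{1/t}^\infty e(1/u)\,du=I_e(t).$$

Finally, the selected maximizer $R$ at $u=1$ has $B(R)=I_e(1)+e(1)=\|e\|$. For under-representation, $B(R)=\alpha(R_{01}-R^*_{01})\le\alpha$. ∎

**Proof of Theorem 3.1.** Apply Lemma A.1 to $\mathcal R$ and to $\mathcal R\cap\mathcal F$, and use $g_{\mathcal R}(1/t)-g_{\mathcal R\cap\mathcal F}(1/t)=\Delta(t)/t$. ∎

### A.2 From curves to martingales

We use Strassen's theorem [9] in the following form. Suppose that two probability measures $\lambda,\lambda'$ on $\mathbb R$ have the same finite mean, and that $\int(z-u)_+\,d\lambda\le\int(z-u)_+\,d\lambda'$ for all $u$. Then there are jointly distributed $Z\sim\lambda$ and $Z'\sim\lambda'$ with $\mathbb E[Z'\mid Z]=Z$.

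**Lemma A.2.** *Let $J$ be a finite rooted tree, $M>0$ and $\theta\in[0,1)$. Let $(e_j)_{j\in J}$ be curves of size at most $M$, with $e_j\preceq e_i$ whenever $i$ is the parent of $j$. Then there is a measure $\mu$ on $[\theta,\infty)^J$, of total mass $m\in(0,M/(1-\theta)]$, such that:*

* *(a) $\mu(z_j>1/t)=e_j(t)$ for all $j$ and all $t\in(0,1]$;*
* *(b) $\int z_j\,d\mu=M+\theta m\le M/(1-\theta)$ for all $j$;*
* *(c) $\int(z_i-z_j)\varphi(z_j)\,d\mu=0$ whenever $i$ is an ancestor of $j$ and $\varphi$ is bounded and measurable;*
* *(d) for some leaf $l$, we have $z_l\ge1$ almost everywhere.*

*Proof.* The function $u\mapsto e_j(1/u)$ is nonincreasing and right-continuous on $[1,\infty)$. It tends to zero because $I_{e_j}(1)<\infty$. So there is a measure $\nu_j$ on $(1,\infty)$ with $\nu_j((u,\infty))=e_j(1/u)$ for $u\ge1$. Put
$$m_j=\frac{M-I_{e_j}(1)}{1-\theta}\ge e_j(1),\qquad m=\max_j m_j,$$
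$$\mu_j=\nu_j+(m_j-e_j(1))\,\delta_1+(m-m_j)\,\delta_\theta.$$
Each $\mu_j$ has mass $m$, and
$$\int(z-\theta)\,d\mu_j=I_{e_j}(1)+(1-\theta)m_j=M.$$
In particular $m>0$, and all the $\mu_j$ have the same first moment.

Let $C_j(u)=\int(z-u)_+\,d\mu_j$. This function equals $M+(\theta-u)m$ for $u\le\theta$, is affine on $[\theta,1]$, and equals $I_{e_j}(1/u)$ for $u\ge1$. Hence $C_j\le C_i$ everywhere when $i$ is the parent of $j$. Strassen's theorem gives a coupling of $\mu_i/m$ and $\mu_j/m$ with $\mathbb E[Z_i\mid Z_j]=Z_j$.

Draw the root variable from its normalized measure. Then draw each child from this coupling given its parent, conditionally independently of the variables already drawn. If $k$ is the parent of $j$ and $i$ is an ancestor of $k$, conditional independence and induction give
$$\mathbb E[Z_i\mid Z_j]=\mathbb E\big[\mathbb E[Z_i\mid Z_k]\mid Z_j\big]=\mathbb E[Z_k\mid Z_j]=Z_j.$$
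Let $\mu$ be $m$ times the joint law. Then (a), (b) and (c) hold. The numbers $m_j$ do not decrease away from the root, so some leaf has $m_l=m$. This gives (d). ∎

### A.3 The constructions

Suppose that $X$ given $(A,Y)=(a,y)$ has density $f_{ay}$ with respect to a base measure. For weights $w$, define the *score*
$$S_w=\sum_a(w_{a1}f_{a1}-w_{a0}f_{a0}).$$
Then
$$\langle w,R(h)\rangle=\sum_aw_{a1}-\int hS_w.\tag{A.1}$$
The minimizers of (A.1) are the classifiers that, almost everywhere, accept where $S_w>0$ and reject where $S_w<0$.

**Proof of Theorems 4.1 and 4.6.** Theorem 4.1 is the case of a tree with one edge, so we prove Theorem 4.6. Necessity follows from Lemma A.1, because $\mathcal F_j\subseteq\mathcal F_i$ implies $g_{\mathcal R\cap\mathcal F_j}\le g_{\mathcal R\cap\mathcal F_i}$.

*The problem.* For sufficiency, take $\mu$ from Lemma A.2 with $M=\alpha$ and $\theta=0$. Write $\pi=P^*(Y=1)$. The feature space is $[0,\infty)^J\cup\{\star\}$, with base measure $\mu+\delta_\star$. For each group $j$, set
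$$f_{j1}(z)=\frac{z_j}{\alpha},\qquad f_{j1}(\star)=0,$$
$$f_{j0}(z)=\frac{\sum_ip_{i1}z_i/\alpha-1}{1-\pi},\qquad f_{j0}(\star)=\frac{1-2\pi+m}{1-\pi}.$$
By (d) and $p_{l1}\ge\alpha$, we have $f_{j0}(z)\ge0$ almost everywhere. Also $f_{j0}(\star)>0$, because $\pi\le1/2$. By (b), $\int f_{j1}\,d\mu=1$ and $\int f_{j0}\,d\mu=(\pi-m)/(1-\pi)$. So all of these functions are probability densities.

*The Bayes rule.* We have $S_p(z)=1$ and $S_p(\star)<0$. The almost everywhere unique Bayes classifier therefore accepts every $z$ and rejects $\star$. Its true positive rate is $1$ in each group. False positive rates agree across groups for every classifier, since $f_{j0}$ does not depend on $j$. Thus Assumption 2.1 holds for every $\mathcal F_j$.

*The FRM solution.* Fix $j$ and a continuity point $t<1$ of $e_j$. By (a), $\mu(z_j=1/t)=0$. Move the bias from group $0$ to group $j$ by setting
$$w_t^j=p-t\alpha\mathbf 1_{j1}.$$
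On $\mathcal F_j$ we have $R_{01}=R_{j1}$, and hence $\langle w_t,R\rangle=\langle w_t^j,R\rangle$.

The score of $w_t^j$ equals $1-tz_j$ at $z$ and is negative at $\star$. So the almost everywhere unique unconstrained minimizer for $w_t^j$ is
$$h_t^j(z)=\mathbb 1\{z_j\le1/t\},\qquad h_t^j(\star)=0.$$
By (c), $\int h_t^jf_{i1}\,d\mu=\int h_t^jf_{j1}\,d\mu$ for every ancestor $i$ of $j$. Thus $h_t^j$ satisfies $\mathcal F_j$, and it is the unique FRM solution.

By (A.1) and (a), its excess target risk is $\mu(z_j>1/t)=e_j(t)$. The left-continuous functions $E_{\mathcal F_j}$ and $e_j$ agree on a dense set, so they agree on $(0,1]$. ∎

**Proof of Corollary 4.2.** For $t<s\le1$, monotonicity and Theorem 3.1 give
$$E_{\mathcal F}(t)\,(1/t-1/s)\le I_{E_{\mathcal F}}(s)\le I_e(s).$$
Take $s=1$ in the first inequality and add $E_{\mathcal F}(t)\le E_{\mathcal F}(1)$. This gives $E_{\mathcal F}(t)/t\le\|E_{\mathcal F}\|\le\alpha$, which completes the upper bound in (4.2).

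For the lower bound, let $K>0$ be smaller than the right side of (4.2). Since $e(t)>0$ and $e$ is left-continuous, $I_e(t'')>0$ for some $t''<t$. The continuous function
$$s\mapsto I_e(s)-K(1/t-1/s)$$
is strictly positive on $[t'',1]$. So for $t'\in(t'',t)$ close enough to $t$, we have both $K\le\alpha t'$ and $K(1/t'-1/s)_+\le I_e(s)$ for all $s$.

The curve $e_{\mathcal F}(s)=K\,\mathbb 1\{s>t'\}$ then has size $K/t'\le\alpha$ and satisfies $e_{\mathcal F}\preceq e$. Theorem 4.1 gives a problem with $E=e$ and $E_{\mathcal F}(t)=K$.

If $e(s)=Cs^\gamma$, then $\|e\|=C\gamma/(\gamma-1)\le\alpha$, and the quotient in (4.2) is
$$\frac{Cts^\gamma}{(\gamma-1)(s-t)}.$$
It is minimized at $s=\gamma t/(\gamma-1)\le1$. Its value there is $Cs^\gamma\le Cs\le\alpha t$. Dividing by $Ct^\gamma$ gives the stated ratio. ∎

**Proof of Theorem 4.4.** Use the problem constructed above, with $J=\{0,1\}$. Let $P'$ have the same conditional laws and the marginal $w_t^1/(1-t\alpha)$. This marginal is positive by (4.1), and its label marginal equals that of $\widetilde P_t$.

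We showed that $h_t^1$ is the almost everywhere unique Bayes classifier of $P'$, and that it satisfies equalized odds. Given $\widetilde P_t$, a recovering procedure must therefore return $h_t^1$. Its excess risk under $P^*$ is $e_{\mathcal F}(t)$.

For the sample-based version, let $\bar h_n$ be the mean output of an algorithm given $n$ samples from $\widetilde P_t$. If its expected excess $P'$-risk tends to zero, then $\int|\bar h_n-h_t^1|\,|S_{w_t^1}|\to0$. The base measure is finite and the score is nonzero almost everywhere, so $\int|\bar h_n-h_t^1|\to0$. Since $S_p$ is bounded, the expected excess $P^*$-risk tends to $e_{\mathcal F}(t)$. ∎

**Proof of Theorem 4.5.** Write $\pi=P^*(Y=1)$. If $\pi'=\pi$, then the training and target risks agree on $\mathcal F$, which gives part 1.

*Constants.* For part 2, exchange the labels if necessary so that $d=\pi-\pi'>0$. Since $\pi'>0$, we may fix $\theta\in(d/\pi,1)$. Put
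$$M=\frac{(1-\theta)d}{1+d},\qquad\kappa=\min\Big\{\frac{1-\pi}{d},\ \frac\pi d-\frac1\theta\Big\}>0.$$
Choose a nonzero array $\eta$ with $\max|\eta_{ay}|\le\kappa\theta$ and
$$\sum_a(p_{a1}\eta_{a1}-p_{a0}\eta_{a0})=\sum_a(b_{a1}\eta_{a1}-b_{a0}\eta_{a0})=0.\tag{A.2}$$
This is possible because there are at least four unknowns.

The array $\eta$ must depend on $a$. Indeed, $\sum_ab_{a1}=d=-\sum_ab_{a0}$. If $\eta_{ay}=\eta_y$ for all $a$, then (A.2) gives $\pi\eta_1=(1-\pi)\eta_0$ and $\eta_1+\eta_0=0$, so $\eta=0$.

*The problem.* Apply Lemma A.2 to the one-edge tree with curves $e$ and $e_{\mathcal F}$. Then $z_0\ge\theta$ and $z_1\ge1$ almost everywhere. Define
$$F_1=1+\frac{(1-\pi)z_0}{d},\qquad F_0=\frac{\pi z_0}{d}-1,\qquad D=\frac{z_0-z_1}{z_1},$$
$$f_{ay}(z)=F_y+\eta_{ay}D.$$
We have $F_y\ge\kappa z_0$ and $|D|\le z_0/\theta$, so $f_{ay}\ge0$. By (c), $\int D\,d\mu=0$. The mass of $f_{ay}$ therefore does not depend on $a$, and by (b) it satisfies
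$$\int F_y\,d\mu\le\Big(1+\frac1d\Big)\frac{M}{1-\theta}=1.$$
Put the remaining mass of label $y$ on a new point $\star_y$ that carries only that label. These two points do not affect the fairness constraint, so all the minimizers below classify them correctly.

*The solutions.* By (A.2),
$$S_p(z)=\pi F_1-(1-\pi)F_0=1,\qquad S_b(z)=d(F_1+F_0)=z_0.$$
Because $\eta$ depends on $a$, a classifier satisfies equalized odds if and only if $\int hD\,d\mu=0$. The Bayes classifier accepts every $z$, so Assumption 2.1 holds.

Let $t<1$ be a continuity point of both curves. The training score is $1-tz_0$, so $E(t)=\mu(z_0>1/t)=e(t)$.

On fair classifiers, adding $D$ to the score does not change (A.1), and
$$1-tz_0+D=\frac{z_0}{z_1}(1-tz_1).$$
The almost everywhere unique minimizer for this modified score is $\mathbb 1\{z_1\le1/t\}$. It is fair by (c), so it solves FRM, and $E_{\mathcal F}(t)=\mu(z_1>1/t)=e_{\mathcal F}(t)$. Left-continuity extends both equalities to $(0,1]$. ∎

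**Remark A.3.** Consider a classification problem with two groups and the under-representation path. Suppose that $X$ determines $A$, and that $A$ and $Y$ are independent under $P^*$. Then $\mathcal R$ is the product of the two groups' risk sets.

Let $R$ be the FRM solution at $t$, and let $R'\in\mathcal R$ agree with $R$ on group $0$ and with $R^*$ on group $1$. Then $B(R')=B(R)$. Since $R$ and $R^*$ are both fair, $L(R')=\rho L(R)$ with $\rho=P^*(A=0)$. Lemma A.1 now gives
$$I_{E_{\mathcal F}}(t)=B(R')-\frac{L(R')}{\rho t}\le I_E(\rho t).$$
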